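# Doubly Exponential Non-Convexity of Domains of Attraction in the Zero Temperature Hopfield Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the asynchronous zero temperature dynamics of the Hopfield model with $p$ patterns, in the limit $N\to\infty$ with $p$ fixed. The $2^p$ types of sites may have arbitrary positive frequencies. Malyshev and Spieksma proved that a typical limiting path visits each region of linearity at most once, and stated that the domains of attraction are convex. For all large $p$ we construct orthogonal patterns for which a segment meets the domain of a stored pattern in at least $\exp(p^{cp})$ separate intervals, where $c>0$ is an absolute constant. Conversely, for all frequencies a typical path visits at most $p^{(3+o(1))p}$ of the $2^{(1+o(1))p^2}$ regions, and every closed domain is a union of at most $\exp(p^{(3+o(1))p})$ convex sets. For independent unbiased patterns we prove a weaker lower bound: if $p\ge5$, the domain of a stored pattern needs at least $2^{p-4}$ convex pieces.

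## 1 Introduction

Rigorous work on retrieval in the Hopfield model has mostly concerned the location of fixed points [5] and the behaviour near a stored pattern [10]. For a fixed number $p$ of patterns there is also a global description, begun by Procesi and Tirozzi [15] and developed by Malyshev and Spieksma [12]. Hyperplanes cut the overlap space into regions, and the limiting paths are straight inside each region.

Two statements in [12] restrict the complexity of this picture. The first is strong acyclicity (Theorem 2.10 there): a typical path never returns to a region. The regions correspond to threshold functions, so by [18] this bounds the number of regions on a path by $2^{(1+o(1))p^2}$. The second, asserted without proof in Section 2.6 there, is that the domains of attraction are convex.

We show that convexity fails, already for five independent unbiased patterns, and we determine how badly it can fail for general patterns. The largest number of intervals in which a line can meet a domain is $\exp(p^{\Theta(p)})$. The lower bound holds for the domain of a stored pattern, with orthogonal patterns whose statistics are exponentially close to the unbiased ones. The same arguments show that the largest number of regions on a typical path is $p^{\Theta(p)}$.

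Irregular domains were observed numerically by Keeler [8]. Exponentially long transients are known for symmetric networks with freely chosen couplings ([6], [16]) and for learning in potential games ([14], [2]). In our setting the couplings between types of sites are fixed by Hebb's rule, and only the frequencies of the types can be chosen. We know of no earlier quantitative estimate of the non-convexity of these domains.

For the lower bound we iterate a horseshoe $p^{cp}$ times near the four-pattern trap of [12]. The outcome decides whether the path stays near the trap or retrieves the pattern. The upper bound is an induction over lattice subspaces.

## 2 Definitions and Main Results

### 2.1 Limiting dynamics

The *type* of site $i$ is $(\xi_i^1,\dots,\xi_i^p)\in\mathcal A=\{-1,1\}^p$, where $\xi^1,\dots,\xi^p$ are the patterns. As in [12], the fraction of sites of type $\alpha$ tends to a limit $s_\alpha>0$. We call the probability vector $s$ the *weights*. The patterns are *orthogonal* if $\sum_\alpha s_\alpha\alpha_\mu\alpha_\nu=0$ for $\mu\ne\nu$. Independent unbiased patterns have $s_\alpha=2^{-p}$.

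At each step a uniformly chosen spin is aligned with its Hebbian local field. With time counted in units of $N$ steps, the limiting overlap vector satisfies ([12], Section 2.5)
$$\dot m=F(m)-m,\qquad F(y)=\sum_{\alpha\in\mathcal A}s_\alpha\,\alpha\,\operatorname{sgn}(\alpha\cdot y).$$
All our results concern this equation. Putting $y=e^tm$ and taking $e^t-1$ as the new time gives
$$\dot y=F(y).\tag{1}$$

Dilations map paths of (1) to paths, and the attainable overlaps contain a neighbourhood of $0$. We may therefore work in all of $\mathbb R^p$. The overlap is an affine function of the random walk state of [12], so the results hold in that representation too.

### 2.2 Regular paths and domains of attraction

The *regions* are the components of the complement of the hyperplanes $\alpha^\perp$. A path, and its initial point, are *regular* if the path starts in a region and never lies on two distinct hyperplanes at once. Its *itinerary* is the sequence of regions it visits.

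**Lemma 2.1**

i) *A regular path crosses every hyperplane it meets, and $|\dot y|$ strictly increases at each crossing. In particular its itinerary is finite.*

ii) *The non-regular points lie in finitely many hyperplanes.*

iii) *The regular points with a given itinerary form an open convex cone.*

*The same holds for any field $b+\sum_i\omega_ia_i\mathbf 1\{a_i\cdot y>0\}$ with finitely many terms and $\omega_i>0$, relative to the hyperplanes $a_i^\perp$.*

The final velocity of a regular path of (1) equals $\lim m(t)$, and we call it the *limit* of the path. In the terminology of [12] it is a fixed point if it lies in the last region, and a trap if it lies on the boundary of that region.

**Definition 2.1** The *domain of attraction* $D(w)$ is the closure of the set of regular points with limit $w$.

By Lemma 2.1 the domains tile $\mathbb R^p$, and a regular point belongs to only one of them. Our lower bounds use regular points only. They therefore do not depend on how scattering at the other points is treated.

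For orthogonal patterns, $F$ equals $m^1=(1,0,\dots,0)$ on the region $y_1>|y_2|+\dots+|y_p|$. Thus $D(m^1)$ is the domain of the stored pattern $\xi^1$.

### 2.3 Lower bounds

**Theorem 2.2** *There is $c>0$ such that for all sufficiently large $p$ there are weights with the following properties.*

i) *The patterns are orthogonal, and $\sum_\alpha|s_\alpha-2^{-p}|\le2^{-p/3}$.*

ii) *The intersection of $D(m^1)$ with some segment has at least $\exp(p^{cp})$ components.*

iii) *Some regular path visits at least $p^{cp}$ regions.*

These weights are specially constructed, and some of them are extremely small. For the standard weights we have the following.

**Theorem 2.3** *Let $p\ge5$ and $s_\alpha=2^{-p}$. Then $D(m^1)$ contains $2^{p-4}$ points, no two of which have their midpoint in $D(m^1)$. So $D(m^1)$ is not a union of fewer than $2^{p-4}$ convex sets.*

### 2.4 Upper bounds

**Theorem 2.4** *Let $p\ge2$ and $K_p=(10^5p^3\log4p)^p$. For all weights, a regular path visits at most $K_p$ regions, and every domain is a union of at most $2^{p^2+pK_p}$ convex cones.*

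A line meets a convex set in at most one interval, so Theorems 2.2 and 2.4 combine as follows.

**Corollary 2.5** *Maximised over all weights, the number of regions on a regular path is $p^{\Theta(p)}$. The maximal number of components of a domain on a line is $\exp(p^{\Theta(p)})$, and so is the maximal number of convex pieces needed to form a domain. These statements remain true if only orthogonal patterns are allowed.*

We leave two questions open.

**Problem 1** Close the gap between the constants $c$ and $3$ in the exponents.

**Problem 2** Is the number of convex pieces doubly exponential when $s_\alpha=2^{-p}$ exactly?

## 3 Examples

The first example proves Theorem 2.3. The three examples together are the ingredients of Theorem 2.2.

### 3.1 The neighbourhood of a trap

Let $p\ge5$ and put
$$m^*=\tfrac14(3,1,1,1,0,\dots,0),\qquad\bar\alpha=(1,-1,-1,-1,0,\dots,0),$$
so that $m^1=m^*+\bar\alpha/4$. For unbiased patterns, $m^*$ is up to signs the trap of [12], Section 3.

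Let $\mathcal B$ be the set of sign vectors beginning with $(1,-1,-1,-1)$. We write its elements as $\alpha=\bar\alpha+\beta$, its span as $Y$, and the uniform average over $\mathcal B$ as $\langle\cdot\rangle$. Note that $m^*\perp Y$.

Given a function $0<\varphi<2$ of $\beta$, define
$$s_\alpha=2^{-p}\Bigl(1-\alpha_1\alpha_2\alpha_3\alpha_4\bigl(\varphi(\alpha_1\alpha_5,\dots,\alpha_1\alpha_p)-1\bigr)\Bigr),\qquad\alpha\in\mathcal A.\tag{2}$$
A monomial of degree at most two misses one of $\alpha_2,\alpha_3,\alpha_4$, so its mean under $s$ equals its uniform mean. Hence (2) defines weights of orthogonal patterns. Moreover $s_\alpha=s_{-\alpha}=2^{-p}\varphi$ on $\mathcal B$, and $\sum_\alpha|s_\alpha-2^{-p}|=\langle|\varphi-1|\rangle$.

Let $\mathcal O$ be the open convex cone on which $\operatorname{sgn}(\alpha\cdot y)=\alpha_1$ for all $\alpha\notin\pm\mathcal B$. It contains $m^*$ and $m^1$. On the regions inside $\mathcal O$ we have $F(y)=m^1-\frac14\langle\varphi\,\alpha\,\mathbf 1\{\alpha\cdot y<0\}\rangle$. Subtracting $m^*$ gives the *local system* on $Y$:
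$$\dot y=b+\tfrac14\bigl\langle\varphi\,\alpha\,\mathbf 1\{\alpha\cdot y>0\}\bigr\rangle,\qquad b=\tfrac14\langle(1-\varphi)\alpha\rangle.\tag{3}$$

**Lemma 3.1** *Let $y(t)$ be a regular path of (3) with final velocity $v$.*

i) *If $m^*+v\in\mathcal O$, then for all large $\tau$ the point $\tau m^*+y(0)$ is regular for (1), with limit $m^*+v$.*

ii) *If $\langle|\varphi-1|\rangle<1/4$ and $|\dot y|>\sqrt p\,|b|$ at some time, then $m^*+v=m^1$.*

*Proof.* i) For large $\tau$, the curve $(\tau+t)m^*+y(t)$ lies in $\mathcal O$ up to the last crossing. It stays there afterwards because $\mathcal O$ is a convex cone. So it is a regular path of (1).

ii) By Lemma 2.1, $|v|>\sqrt p\,|b|$. Let $\mathcal N\subset\mathcal B$ consist of those $\alpha$ for which eventually $\alpha\cdot y<0$, and put $X=\bar\alpha\cdot v$. Then
$$X=1-\langle\varphi\mathbf 1_{\mathcal N}\rangle=\bar\alpha\cdot b+\langle\varphi\mathbf 1_{\mathcal B\setminus\mathcal N}\rangle .$$
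If $X\le0$, the last average is at most $2|b|$. Then (3) gives $|v|\le(1+\sqrt p/2)|b|\le\sqrt p\,|b|$, a contradiction. Hence $X>0$.

The last $p-4$ components of $v$ form the vector $z=-\frac14\langle\varphi\beta\mathbf 1_{\mathcal N}\rangle$. On $\mathcal N$ we have $\alpha\cdot v\le0$, that is, $\beta\cdot z\le-X$. As $\beta\cdot z$ is symmetrically distributed, $\mathcal N$ is at most half of $\mathcal B$. Thus $X\ge\frac12-\langle|\varphi-1|\rangle>\frac14$. Using symmetry again, and $\varphi<2$, we get
$$|z|^2=\tfrac14\langle\varphi\,|\beta\cdot z|\,\mathbf 1_{\mathcal N}\rangle\le\frac1{4X}\langle\varphi\,(\beta\cdot z)^2\mathbf 1_{\mathcal N}\rangle\le\frac{|z|^2}{4X}.$$
So $z=0$. Therefore $\mathcal N$ is empty and $v=\bar\alpha/4$. ∎

*Proof of Theorem 2.3.* Here $\varphi=1$ and $b=0$. Choose $\lambda$ with $(p-5)\lambda<1<(p-4)\lambda$, and consider the $2^{p-4}$ points $-\bar\alpha/4+\lambda\beta$.

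At each of these points exactly one of the forms $\alpha\cdot y$, $\alpha\in\mathcal B$, is positive, so the velocity (3) is non-zero. At the midpoint of any two of them all these forms are negative, so the velocity is zero. Both properties survive a small perturbation that makes the points regular for (3).

Now add $\tau m^*$ with $\tau$ large. By Lemma 3.1 the points have limit $m^1$, and their midpoints are regular with limit $m^*$. ∎

### 3.2 A periodically forced horseshoe

We next allow normals that are not sign vectors, and we identify vectors with linear forms. A *system* is an equation
$$\dot y=b+\sum_i\theta_i(t)\,g_i,\tag{4}$$
where $\theta_i=1$ if $a_i\cdot y>0$, $\theta_i=0$ if $a_i\cdot y<0$, and $\theta_i\in[0,1]$ otherwise. We call $b$ the *drift* and the $a_i$ the *normals*. The system is *symmetric* if $g_i=\omega_ia_i$ with *strengths* $\omega_i\ge0$. Lipschitz solutions exist and can be continued for all time [4].

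We will use a standard *continuity principle*. If the solution on $[0,T]$ is unique, then all solutions with nearby data $b,a_i,g_i,y(0)$ are uniformly close to it. Indeed, by the Arzelà–Ascoli theorem and weak compactness of the $\theta_i$, solutions for converging data have a subsequence that converges to a solution for the limiting data.

A *gate* acts on coordinates $u\in\mathbb R$ and $z\in\mathbb R^3$. It consists of the two normals
$$u+e\cdot z\quad(\text{strength }\kappa\omega),\qquad u-\kappa\,e\cdot z\quad(\text{strength }\omega).$$
Here $\kappa\in\{1,\frac12\}$, $0<\omega\le\frac1{100}$, and $e\in\{0,\pm1\}^3$ has one or two non-zero entries. When both forms are positive, the gate adds $h=(1+\kappa)\omega$ to $\dot u$ and nothing to $\dot z$. So it moves $z$ only during a *passage*, the time interval between the crossings of its two hyperplanes. The gate changes the derivative of either form by at most $6\omega$.

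Let $u$ have drift $1$, and put $\zeta=e\cdot z$ and $\nu=|e|^2$. If $\zeta>0$, the passage begins at $u=-\zeta$. The second form then rises from $-(1+\kappa)\zeta$ at rate $1+\kappa(1-\kappa\nu)\omega$, while $\dot\zeta=\kappa\nu\omega$. The case $\zeta<0$ is similar. Thus the passage fixes the component of $z$ orthogonal to $e$, and multiplies $\zeta$, according to its sign, by
$$\lambda_+=1+\frac{\kappa(1+\kappa)\nu\omega}{1+\kappa(1-\kappa\nu)\omega}\qquad\text{or}\qquad\lambda_-=1+\frac{\kappa(1+\kappa)\nu\omega}{1+(1-\kappa\nu)\omega}.\tag{5}$$
A downward passage with drift $-V$ lasts a time $O(|\zeta|/V)$. It gives a map of the same form with factors $1+O(1/V)$.

**Lemma 3.2** *Some finite composition of the maps (5) is a positive multiple of the homogeneous Lozi map* [11]
$$\mathcal L(z)=(6|z_1|-z_2-3z_3,\ z_1,\ z_3).$$

*Proof.* Let $\mathcal G$ be the semigroup generated by these maps and the positive scalars. Taking $\kappa=1$ and iterating gives all linear stretches along $e$ with factor greater than $1$. Each allowed $e$ belongs to an orthogonal basis of allowed vectors, so with the scalars we get all positive factors. The matrices $ee^{\mathsf T}$ span the symmetric matrices, which generate the Lie algebra $\mathfrak{gl}_3$. Hence $\mathcal G$ contains all linear maps of positive determinant.

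Let $S$ be a map (5) with $\kappa=\frac12$ and $e=(1,0,0)$, so that $\lambda_+\ne\lambda_-$. Its composition with the corresponding map for $-e$ is a linear stretch, so $S^{-1}\in\mathcal G$. Conjugate a shear $z_2\mapsto z_2+tz_1$ by $S$, and compose with a second such shear. For suitable parameters the result is $z\mapsto(z_1,z_2-6|z_1|,z_3)$. Finally apply $z\mapsto(-z_2-3z_3,z_1,z_3)$, which has determinant $1$. ∎

Fix gates $1,\dots,n$ realising this composition in that order. Gate $j$ acts on its own coordinate $u_j$ and on the common $z$. Let $\Lambda$ be the triangular wave given by $\Lambda(0)=0$ and $\Lambda'(t)=\operatorname{sgn}\cos(\pi t/2)$. It has period $4$ and amplitude $1$. In the *forced system*, $u_j$ has drift $-V_j$ when $\Lambda(t)>1-\vartheta$, and drift $1$ otherwise.

**Lemma 3.3** *One can fix a dyadic rational $\vartheta\in(0,\frac12)$, speeds $V_j>1$ and initial values $u_j(0)$ with the following property. For every integer $L\ge1$ there are $2^L$ initial values of $z$, numbered in order along a segment, such that for the $k$th of them:*

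i) *The solution on $[0,4L]$ is unique. The passages occupy disjoint closed intervals, which contain no integer and no time at which the drift jumps.*

ii) *We have $|z|<1$ throughout. On $[4L-1,4L]$ the vector $z$ is constant and $\operatorname{sgn}z_1=(-1)^k$.*

*Proof.* First let $z=0$. Put $u_j(0)=-\tau_j$ with $0<\tau_1<\dots<\tau_n<\frac12$. Define $V_j>h_j$ by
$$\frac{(1+h_j)(1-\vartheta-\tau_j)}{V_j-h_j}+\frac{3-\vartheta+\tau_j}{V_j}=2\vartheta .$$
Then $u_j$ has period $4$. It passes $0$ upwards at time $\tau_j$, and downwards during the window $(1-\vartheta,1+\vartheta)$. As $\vartheta\to0$ we have $V_j\to\infty$, and the fraction of the window that precedes the downward passage tends to
$$\frac{(1+h_j)(1-\tau_j)}{4+h_j(1-\tau_j)}\in(0,\tfrac12).$$
Choose the $\tau_j$ so that these limits are distinct. For small $\vartheta$ the passage times are then separated as in i).

Now fix $L$ and let $z(0)$ be small. Each passage multiplies the distance from the periodic solution by at most a constant, so the separation persists on $[0,4L]$. During a passage both forms change monotonically, at rate at least $1-6\omega$. This determines the $\theta_i$ and gives uniqueness.

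The effect of a passage on $z$ does not depend on its exact timing. Hence one period acts on $z$ by a fixed continuous, positively homogeneous map $\Psi$. As $\vartheta\to0$, this map tends locally uniformly to a positive multiple of $\mathcal L$.

In the chart $z_3=1$ consider the rectangle $\Pi=[-1,1]\times[-\frac32,\frac32]$. On $\Pi$, the first coordinate of $\mathcal L$ exceeds $1$ when $z_1=\pm1$ and is less than $-1$ when $z_1=0$. The second coordinate has modulus less than $\frac32$. Fix $\vartheta$ so small that $\Psi_3>0$ on $\Pi$ and $\Psi$ satisfies the same strict inequalities in this chart.

Every curve in $\Pi$ joining the sides $z_1=\pm1$ then has two disjoint parameter intervals on which its image is again such a curve. By induction, the segment $z_2=0$ contains $2^L$ disjoint intervals, each with endpoints sent by $\Psi^L$ to opposite sides. Take the appropriate endpoint of each interval, and multiply all these points by one sufficiently small positive constant. ∎

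### 3.3 A clock

We now generate the forcing autonomously, by a cascade that multiplies the frequency of a triangular wave (compare [17]). Let $d\ge1$, and let $B\ge4$ be a power of two with $B\vartheta\in\mathbb Z$. Put $T=B^d=4L$.

Let $U$ be the Euclidean space with coordinates
$$x_0,\dots,x_d,\quad c_0,\dots,c_d,\quad u_0,\dots,u_n,\quad z_1,z_2,z_3 .$$
Divide these into seven classes: the $x_i$ with $i$ even, the $x_i$ with $i$ odd, the $c_i$, the $u_j$, and each of $z_1,z_2,z_3$ separately. A vector is *admissible* if its entries lie in $B^{-1}\mathbb Z\cap[-1,1]$ and at most one entry in each class is non-zero.

For a solution of a symmetric system, put
$$I(t)=\{i:a_i\cdot y(t)=0\},\qquad v(t)=b+\sum_{a_i\cdot y(t)>0}\omega_ia_i .$$
The solution is *transversal* if
$$|a_i\cdot v(t)|>32\sum_{j\in I(t)}\omega_j\qquad\text{for all }t\text{ and all }i\in I(t).\tag{6}$$
If $|a_i|^2\le32$ for all $i$, a transversal solution is the only solution with its initial point. Indeed, suppose another solution agrees with it up to time $t$. Just after $t$, along either solution, the derivative of $a_i\cdot y$ has the sign of $a_i\cdot v(t)$ for each $i\in I(t)$. So all the $\theta_i$ agree for a while longer.

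**Lemma 3.4** *There is a symmetric system on $U$ with admissible normals, and $2^L$ initial points numbered in order along a segment, each with a transversal solution on $[0,T]$. For $a^\pm=u_0\pm z_1$, the $k$th solution has the following property.*

(P) *Both $a^\pm\cdot y(0)$ are negative. If $k$ is even, then $a^-\cdot y<0$ on $[0,T]$ and $a^+\cdot y(T)>0$. If $k$ is odd, the same holds with $a^+$ and $a^-$ exchanged.*

*Proof.* We first build a non-symmetric system. Let $c_i\equiv1$ and $x_i(0)=0$, and let
$$\dot x_0=B^{-d},\qquad\dot x_{i+1}=B^{i+1-d}\operatorname{sgn}\cos(\pi Bx_i/2).$$
Since $B$ is even and $\Lambda(t)\equiv\pm t\pmod 2$, induction gives $x_i(t)=\Lambda(B^{i-d}t)$ on $[0,T]$. The velocity of $x_{i+1}$ jumps at the odd multiples of $B^{d-1-i}$. These times are integers, and they differ for different $i$.

As $x_d=\Lambda$, the drifts in Lemma 3.3 are step functions of $x_d$. Attach the forced system in this way, with the initial values from that lemma, and let $u_0=t-T$. The solution is unique, and (P) follows from Lemma 3.3 ii).

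To make the system symmetric, give $x_i$ and $c_i$ the *level* $i$, and all other coordinates the level $d+1$. Multiply the initial value and the constant drift of each coordinate of level $i$ by $\varepsilon^i$. Multiply the strengths of the gates by $\varepsilon^{d+1}$.

Each step function above is a constant plus terms $J\,\mathbf 1\{x_i>r\}$, with $r\in B^{-1}\mathbb Z\cap(-1,1)$. Such a term drives one coordinate $x'$ of level $i+1$. Replace it by the admissible normal
$$x_i-rc_i+(\operatorname{sgn}J)\,x'\qquad\text{with strength }\varepsilon^{i+1}|J|.\tag{7}$$
After each coordinate of level $i$ is divided by $\varepsilon^i$, the new system has the form (4). Its data differ by $O(\varepsilon)$ from those of the non-symmetric system. By the continuity principle its solutions converge to the ones above as $\varepsilon\to0$. In particular (P) holds for small $\varepsilon$.

It remains to check (6). For small $\varepsilon$, the separation of crossing times shows that each non-empty $I(t)$ is of one of two kinds.

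- It consists of normals (7) with a single value of $i$. Then the left side of (6) is $B^{i-d}\varepsilon^i+O(\varepsilon^{i+1})$, and the right side is $O(\varepsilon^{i+1})$.
- It consists of normals of one gate, and no other gate is in passage. Then the left side is at least $0.94\,\varepsilon^{d+1}$, and the right side is at most $0.64\,\varepsilon^{d+1}$.

So (6) holds when $\varepsilon$ is small enough. ∎

## 4 Proofs

### 4.1 Regular paths

*Proof of Lemma 2.1.* Suppose a path reaches a single hyperplane $a^\perp$ with velocity $v$, and orient $a$ so that $a\cdot v>0$. The velocity on the other side is $v+\omega a$ for some $\omega>0$. It points away from the hyperplane and is longer than $v$. Hence no region is repeated, which proves i). This argument is a form of the improvement principle of [13].

Fix an initial piece of an itinerary and the hyperplane met next. The $i$th hitting point is a linear function $\pi_i(y)$ of the initial point. It is obtained by successive projections along the velocities. Each velocity is transversal to the hyperplanes at which its segment begins and ends, so $\pi_i$ maps onto the $i$th hyperplane. The condition that $\pi_i(y)$ also lies on a second hyperplane is therefore a non-trivial linear equation. There are finitely many such equations, which proves ii).

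The points with a given complete itinerary $R_0,\dots,R_j$ are the $y\in R_0$ for which each $\pi_i(y)$ lies in the open facet between $R_{i-1}$ and $R_i$. No further condition is needed, because the last velocity lies in $\overline{R_j}$. This proves iii). ∎

The $2^{p-1}$ hyperplanes of (1) form at most $(2^{p-1}+1)^p\le2^{p^2}$ regions. In each region an itinerary either stops or chooses a hyperplane. Hence:

(∗) *If every regular path visits at most $K$ regions, then every domain is a union of at most $2^{p^2+pK}$ convex cones.*

### 4.2 Proof of the lower bound

Let $p$ be large, and let $q=2^\ell$ satisfy $p/32<q\le p/16$. We apply Section 3.3 with
$$d=q/4,\qquad B=2^{\lfloor\ell/20\rfloor-1}.$$
This is possible because $n$ and $\vartheta$ are absolute constants. Each class has at most $q/2$ coordinates, and
$$\log L\ge(1-o(1))\frac{p\log p}{2560}.\tag{8}$$

Put $p'=\lfloor p/2\rfloor$, and call the first $p'+4$ coordinates of $\mathbb R^p$ the *head*. Let $\mathcal T\subset\mathcal B$ be the set of sign vectors with head $(1,-1,-1,-1,1,\dots,1)$. Let $E\subset Y$ be its span. It contains all vectors that vanish on the head.

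**From admissible vectors to sign vectors**

The use of characters to obtain large coefficients from sign vectors goes back to Håstad [7] and Alon and Vũ [1]. We combine it with a code, so that a constant fraction of the characters can be used independently.

**Lemma 4.1** *The space $U$ can be embedded isometrically in $E$ so that the following holds. For every admissible $a$ there is a random vector $\alpha\in\mathcal T\cup-\mathcal T$ with mean $\sqrt q\,a$, whose orthogonal projection on $U$ always equals $\sqrt q\,a$. Both heads occur with positive probability.*

*Proof.* Write $|\eta|$ for the Hamming weight, and let
$$\mathcal S=\{\eta\in\mathbb F_2^\ell:0.45\,\ell\le|\eta|\le0.55\,\ell\}.$$
For large $\ell$ this set has at least $q/2$ elements.

For each $\eta\in\mathcal S$ there is a subspace $H_\eta$ of dimension $\lfloor\ell/20\rfloor$, supported in the support of $\eta$, whose non-zero elements have weight greater than $\ell/10$. This is the greedy Gilbert–Varshamov construction: a ball of radius $\ell/10\le|\eta|/4$ in $\mathbb F_2^{|\eta|}$ has at most $2^{0.82|\eta|}$ points, and $0.18|\eta|>\ell/20$. Adding a non-zero element of $H_\eta$ to $\eta$ lowers its weight below $0.45\,\ell$. Hence
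$$(\eta+H_\eta)\cap\mathcal S=\{\eta\}.\tag{9}$$

Outside the head choose seven disjoint blocks of $q$ coordinates, one for each class, and index each block by $\mathbb F_2^\ell$. Send the basis vectors of a class to distinct normalised characters $q^{-1/2}\chi_\eta$ on its block, with $\eta\in\mathcal S$. Here $\chi_\eta(x)=(-1)^{\eta\cdot x}$.

Suppose that in a given class $a$ has the entry $\lambda$ at $\eta$, possibly $\lambda=0$, and zeros elsewhere. The subspace $H_\eta^\perp$ has $2B$ cosets. So there is a function $f:\mathbb F_2^\ell\to\{-1,1\}$ that is constant on these cosets and has mean $\lambda$. Its Fourier transform is supported in $H_\eta$.

On this block let $\alpha$ be $\chi_\eta$ times a uniformly random translate of $f$. Its mean is $\lambda\chi_\eta$. By (9), its projection on the characters from $\mathcal S$ is always $\lambda\chi_\eta$. Do this on all seven blocks, and choose the sign of the head and all unused coordinates uniformly. ∎

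**Construction of the weights**

*Proof of Theorem 2.2.* Start from the system of Lemma 3.4, with initial points $y^{(k)}$.

*Step 1: lifting.* Replace each normal $a$ by the vectors $\alpha/\sqrt q$ of Lemma 4.1, dividing its strength according to their probabilities. This gives a symmetric system on $E$. The solutions of Lemma 3.4 still solve it, and both sides of (6) are unchanged. The new normals have squared length $p/q<32$, so these solutions are unique in $E$.

Choose $\alpha^+\in\mathcal T$ and $\alpha^-\in-\mathcal T$ projecting to $\sqrt q\,a^+$ and $\sqrt q\,a^-$. Their heads are opposite and occupy more than half of the coordinates, so $\alpha^+\cdot\alpha^-<0$.

Add every $\alpha\in\mathcal T$ as a normal with a small positive strength, and call the result $\Sigma_1$. By the continuity principle, all solutions of $\Sigma_1$ starting near $y^{(k)}$ satisfy (P) with $\alpha^\pm$ in place of $a^\pm$.

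*Step 2: recording the outcome.* Add the normal $\alpha^-$ with a large strength, and call the result $\Sigma_2$. If the strength is large enough, then on the set
$$\{\alpha^-\cdot y>0>\alpha^+\cdot y\}\tag{10}$$
the form $\alpha^-\cdot y$ increases and $\alpha^+\cdot y$ decreases. So (10) is invariant.

A term with normal $-\alpha$ differs by a constant from one with normal $\alpha$. We can therefore write $\Sigma_2$ as
$$\dot y=b_0+\sum_{\alpha\in\mathcal T}\omega_\alpha\alpha\,\mathbf 1\{\alpha\cdot y>0\},\qquad\omega_\alpha>0 .$$

For $\alpha\in\mathcal B$ let $j(\alpha)$ count the minus signs among $\alpha_5,\dots,\alpha_{p'+4}$. Let $g\in Y$ be the indicator vector of these $p'$ coordinates minus $p'\bar\alpha/4$. Then $\alpha\cdot g=-2j(\alpha)$. So $g\perp E$, and $g$ lies in the open convex cone
$$\mathcal C=\{y\in Y:\alpha\cdot y<0\text{ for all }\alpha\in\mathcal B\setminus\mathcal T\}.$$

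Choose $\mu$ so large that $\mu g+v\in\mathcal C$ whenever $v$ is a velocity of $\Sigma_2$ or one of the $y^{(k)}$. Then choose $\Omega$ so large that
$$|\mu g+v+\Omega\alpha^+|>\sqrt p\,|b_0+\mu g|\tag{11}$$
for all velocities $v$ of $\Sigma_2$. Let $\omega'$ be obtained from $\omega$ by adding $\Omega$ at $\alpha^+$.

*Step 3: the function $\varphi$.* Let $\varphi_0$ take the values
$$0,\qquad1+\frac2{p'},\qquad1-\binom{p'}2^{-1},\qquad1$$
for $j=0$, $j=1$, $j=2$ and $j\ge3$ respectively. Compared with the constant function $1$, the masses of the first three layers change by $-2^{-p'}$, $2\cdot2^{-p'}$ and $-2^{-p'}$. This preserves the total mass and the mean of $j$. By symmetry,
$$\langle(1-\varphi_0)\alpha\rangle=0,\qquad\langle|\varphi_0-1|\rangle=4\cdot2^{-p'}.$$

For small $\delta>0$ put $\varphi=2^{p-2}\delta\,\omega'$ on $\mathcal T$. The set $\mathcal B\setminus\mathcal T$ spans $Y$. So we can choose $\varphi=\varphi_0+O(\delta)$ on it in such a way that
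$$b=\tfrac14\langle(1-\varphi)\alpha\rangle=\delta(b_0+\mu g).$$
For small $\delta$ we have $0<\varphi<2$, and the weights (2) satisfy part i) of the theorem. Inside $\mathcal C$ the local system (3) reads
$$\dot y=\delta\Bigl(\mu g+b_0+\sum_{\alpha\in\mathcal T}\omega'_\alpha\alpha\,\mathbf 1\{\alpha\cdot y>0\}\Bigr).$$

*Step 4: the limits.* By Lemma 2.1 ii), a small common translation in $Y$ makes all the points $\mu g+y^{(k)}$ regular for (3). Follow the $k$th path. As long as $\alpha^+\cdot y<0$, it stays in $\mathcal C$, and its projection on $E$ solves $\Sigma_2$ with time rescaled by $\delta$. While also $\alpha^-\cdot y<0$, the projection solves $\Sigma_1$. Thus (P) shows that one of the two hyperplanes is met, and tells us which is met first.

If $k$ is even, the path first crosses $(\alpha^+)^\perp$. By (11) its speed then exceeds $\sqrt p\,|b|$. By Lemma 3.1 ii), its final velocity is $m^1-m^*$.

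If $k$ is odd, the path enters (10) and remains there. Its final velocity $v$ is $O(\delta)$. For small $\delta$, the vector $m^*+v$ lies in $\mathcal O$ and differs from $m^1$.

Add $\tau m^*$ to all the initial points, with $\tau$ large. By Lemma 3.1 i) we obtain $2^L$ regular points of (1) on a segment, alternately outside and inside $D(m^1)$. So the segment meets $D(m^1)$ in at least $2^{L-1}$ components. By (∗), some regular path visits at least $(L-1-p^2)/p$ regions. In view of (8), parts ii) and iii) hold with $c=1/3000$. ∎

### 4.3 Proof of the upper bound

The induction has depth $p$, so we can afford only a polynomial loss at each step. The following lemma provides this.

**Changes of direction**

**Lemma 4.2** *Let $p\ge2$, and let $f$ be convex and positively homogeneous on a Euclidean space of dimension at most $p$. Let $y$ be a piecewise linear curve on a compact time interval, avoiding $0$, with $\dot y=\nabla f(y)$ except at finitely many times. Put $x=y/|y|$.*

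*Let $J_1,J_2,\dots$ be closed subintervals with disjoint interiors. Let $u_j$ be unit vectors such that $u_j\cdot\dot y$ is constant on $J_j$. If the values of $u_j\cdot x$ at the ends of $J_j$ differ by $\gamma_j\ge0$, then*
$$\sum_j\gamma_j^2\le126\,p\log4p .$$

*Proof.* Put $r=|y|$ and $g=f(x)$. Homogeneity and convexity give
$$\dot r=g,\qquad\dot g=r|\dot x|^2,\qquad\frac{d^2}{dt^2}r^2=2|\dot y|^2,\qquad\dot y(t)\cdot x(t')\le g(t').\tag{12}$$
The last inequality holds for all $t'$ and all non-exceptional $t$. In particular $g$ is continuous and non-decreasing.

*One interval.* Consider an interval $J=J_j$ on which $g\ge0$ throughout or $g\le0$ throughout. Drop the index $j$, and write $w=u\cdot\dot y$ and $\psi=u\cdot x$. Note that $\gamma\le2$.

Let $r_+$ and $(1-\delta)r_+$ be the larger and smaller end values of $r$. Taylor's formula for $r^2$, taken at the end where $r$ is smaller, gives $w^2|J|^2\le2\delta r_+^2$. The increment of $r\psi$ is $w|J|$, and its modulus is at least $r_+(\gamma-\delta)$. Hence $\gamma\le\delta+\sqrt{2\delta}\le3\sqrt\delta$.

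Next let $\Delta\ge0$ be the increment of $g$, and let $g_*$ be its end value of larger modulus. Since $r\dot\psi=w-g\psi$, we have
$$\dot g\ge r\dot\psi^2=|w-g\psi|\,|\dot\psi|\ge\bigl(|w-g_*\psi|-\Delta\bigr)_+|\dot\psi| .$$
The function $\psi$ covers an interval of length $\gamma$. Integrating gives $\Delta\ge|g_*|\gamma^2/4-2\Delta$, that is, $\Delta\ge|g_*|\gamma^2/12$.

It follows that $\log r$ changes by at least $\gamma^2/12$ on $J$. So does $\log|g|$, if $g$ does not vanish on $J$.

*Stages.* We divide time into at most $9p$ stages. On each stage $g$ will not change sign, and either $r$ or a non-vanishing $|g|$ will change by a factor at most $4p$. Each of the constructions below stops if the time interval runs out.

Suppose that $g(t_0)=-G<0$ at the initial time. The first stage ends at the time $t'$ when $g=-G/3$. The second ends when $g=0$. During the second stage, (12) gives
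$$-r(t)\le x(t_0)\cdot y(t)\le r(t')-G(t-t'),\qquad r(t)\ge r(t')-\tfrac13G(t-t').$$
Together these imply $r(t)\ge r(t')/2$.

Let $t_1$ be the first time with $g\ge0$. Let $t_i'\ge t_i$ be the first time with $g=4p\,g(t_i)$, and let $t_{i+1}$ be the next time with $r=4p\,r(t_i')$. These times delimit the remaining stages. For $i<k$, (12) gives
$$x(t_i)\cdot y(t_k)\le r(t_i')+(t_k-t_i')\frac{g(t_i')}{4p}\le\frac{r(t_k)}{4p}+\frac{r(t_k)}{4p}.$$
So the inner products $c_{ik}=x(t_i)\cdot x(t_k)$ are at most $1/(2p)$ for $i\ne k$.

We bound the number $M$ of times $t_i$ by the usual argument for spherical codes [3]. A Gram matrix of unit vectors in dimension at most $p$ satisfies $\sum c_{ik}\ge0$ and $\sum c_{ik}^2\ge M^2/p$. Therefore
$$\frac{M^2}{2p}\le\sum_{i,k}(1+c_{ik})\Bigl(c_{ik}-\frac1{2p}\Bigr)\le2M .$$
Thus $M\le4p$, and there are at most $8p+2\le9p$ stages.

Both $r$ and $|g|$ are monotone on a stage. So the intervals contained in one stage contribute at most $12\log4p$ to the sum. At most $9p$ intervals are not contained in a stage, and each contributes at most $4\le2\log4p$. The total is at most $126\,p\log4p$. ∎

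**Induction over flats**

A *flat* is a subspace spanned by sign vectors, possibly $\{0\}$. Let $\det W$ be the covolume of the lattice $W\cap\mathbb Z^p$ in the flat $W$, with $\det\{0\}=1$. Put
$$\nu(W)=\frac{(3\sqrt p)^{\dim W}}{\det W}.$$
If a sign vector $\alpha$ is at distance $d>0$ from $W$, then $\det(W+\mathbb R\alpha)\le d\det W$. Since $d\le\sqrt p$,
$$\nu(W+\mathbb R\alpha)\ge\frac{3\sqrt p}d\,\nu(W)\ge3\nu(W).\tag{13}$$
In particular $\nu\ge1$, and $\nu$ increases under inclusion. The choice of a maximal flat in the next lemma is modelled on the non-divergence argument of Kleinbock and Margulis [9].

**Lemma 4.3** *Let $x$ be a unit vector in a flat $W$. There are a flat $W'\subsetneq W$ and a unit vector $u\in W$ orthogonal to $W'$ such that, with $\rho=\nu(W')/(2\nu(W))$,*
$$u\cdot x\ge\sqrt{1-\rho^2},\qquad|u\cdot\alpha|>2\rho\sqrt p\quad\text{for all sign vectors }\alpha\in W\setminus W'.$$

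*Proof.* Write $P$ for orthogonal projection. Choose $W'$ maximal under inclusion among the flats in $W$ that satisfy $|P_{W'}x|\le\nu(W')/(2\nu(W))$. The flat $\{0\}$ qualifies and $W$ does not. Put $x'=x-P_{W'}x$ and $u=x'/|x'|$. Then $u\cdot x=|x'|\ge\sqrt{1-\rho^2}$.

Let $\alpha\in W\setminus W'$ be a sign vector at distance $d$ from $W'$. By maximality and (13),
$$\frac{3\sqrt p}d\,\rho<|P_{W'+\mathbb R\alpha}\,x|\le\rho+\frac{|\alpha\cdot x'|}d .$$
Hence $|u\cdot\alpha|\ge|x'\cdot\alpha|>(3\sqrt p-d)\rho\ge2\rho\sqrt p$. ∎

*Proof of Theorem 2.4.* Put $Q=1009\,p\log4p$ and fix a regular path. We prove the following claim by induction on $\dim W$.

*If all hyperplanes crossed in the interior of a compact time interval $J$ have their normals in the flat $W$, then the path has at most $Q^{\dim W}\nu(W)^4$ linear pieces on $J$.*

For $\dim W=0$ there is one piece. For $\dim W=1$ there are at most two, since the same hyperplane cannot be crossed twice in succession.

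Let $\dim W\ge2$. The projection $P_Wy$ never vanishes, for otherwise the path would lie on two hyperplanes at once. The signs of $\alpha\cdot y$ for $\alpha\notin W$ are constant in the interior of $J$. So $P_Wy$ follows the gradient of a function on $W$ of the form
$$f(y)=b\cdot y+\sum_{\alpha\in\mathcal A\cap W}s_\alpha|\alpha\cdot y| ,$$
and Lemma 4.2 applies to it. Put $x=P_Wy/|P_Wy|$.

Let $t_1$ be the left end of $J$. Given $t_j$, apply Lemma 4.3 to $x(t_j)$, obtaining $W_j$, $u_j$ and $\rho_j$. Let $t_{j+1}$ be the next crossing in the interior of $J$ whose normal lies outside $W_j$. If there is none, let $t_{j+1}$ be the right end of $J$ and stop.

Between $t_j$ and $t_{j+1}$ the velocity changes only by vectors of $W_j$, so $u_j\cdot\dot y$ is constant. Except on the last interval, $x(t_{j+1})$ is orthogonal to a sign vector in $W\setminus W_j$. By Lemma 4.3, $u_j\cdot x$ therefore changes by
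$$\gamma_j\ge\sqrt{1-\rho_j^2}-\sqrt{1-4\rho_j^2}\ge\tfrac32\rho_j^2 .$$
So $(2\rho_j)^4\le8\gamma_j^2$. On the last interval we use $2\rho_j\le1$. Lemma 4.2 now gives
$$\sum_j\frac{\nu(W_j)^4}{\nu(W)^4}=\sum_j(2\rho_j)^4\le1+8\cdot126\,p\log4p\le Q .$$
By the induction hypothesis, the number of pieces on $J$ is at most
$$\sum_jQ^{\dim W-1}\nu(W_j)^4\le Q^{\dim W}\nu(W)^4 .$$
This proves the claim.

For $W=\mathbb R^p$ we have $\det W=1$, so the bound is $(81p^2Q)^p\le K_p$. The assertion about domains follows from (∗). ∎

## References

[1] N. Alon and V. H. Vũ (1997) Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *J. Combin. Theory Ser. A* 79.

[2] I. Anagnostides, I. Panageas, N. Patris and T. Sandholm (2026) (Doubly) exponential lower bounds for follow the regularized leader in potential games. arXiv:2601.23248.

[3] P. Delsarte, J. M. Goethals and J. J. Seidel (1977) Spherical codes and designs. *Geom. Dedicata* 6.

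[4] A. F. Filippov (1988) *Differential Equations with Discontinuous Righthand Sides.* Kluwer.

[5] V. Gayrard (2025) Mixed memories in Hopfield networks. arXiv:2504.04879.

[6] A. Haken and M. Luby (1988) Steepest descent can take exponential time for symmetric connection networks. *Complex Systems* 2.

[7] J. Håstad (1994) On the size of weights for threshold gates. *SIAM J. Discrete Math.* 7.

[8] J. D. Keeler (1986) Basins of attraction of neural network models. *AIP Conf. Proc.* 151.

[9] D. Y. Kleinbock and G. A. Margulis (1998) Flows on homogeneous spaces and Diophantine approximation on manifolds. *Ann. of Math.* 148.

[10] J. Komlós and R. Paturi (1988) Convergence results in an associative memory model. *Neural Networks* 1.

[11] R. Lozi (1978) Un attracteur étrange (?) du type attracteur de Hénon. *J. Physique Colloques* 39.

[12] V. A. Malyshev and F. M. Spieksma (1997) Dynamics in binary neural networks with a finite number of patterns. Part 1: General picture of the asynchronous zero temperature dynamics. *Math. Phys. Electron. J.* 3.

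[13] D. Monderer and A. Sela (1997) Fictitious play and no-cycling conditions. Preprint.

[14] I. Panageas, N. Patris, S. Skoulakis and V. Cevher (2023) Exponential lower bounds for fictitious play in potential games. *Advances in Neural Information Processing Systems* 36.

[15] C. Procesi and B. Tirozzi (1990) Metastable states in the Hopfield model. *Int. J. Mod. Phys. B* 4.

[16] J. Šíma and P. Orponen (2003) Exponential transients in continuous-time Liapunov systems. *Theoret. Comput. Sci.* 306.

[17] M. Telgarsky (2016) Benefits of depth in neural networks. *Proc. 29th Conference on Learning Theory.*

[18] Yu. A. Zuev (1989) Asymptotics of the logarithm of the number of threshold functions of the algebra of logic. *Soviet Math. Dokl.* 39.
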